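# Sharp Worst-Case $\mathcal H_2$ Error of Balanced Truncation for Quadratic-Bilinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the neglected singular values control the $\mathcal H_2$ error of balanced truncation for quadratic-bilinear (QB) systems with the algebraic Gramians of Benner and Goyal. We assume that the Gramians exist and are positive definite, and we truncate at a gap of the singular values. Benner and Goyal's sufficient condition for convergence of the reachability Gramian has the form $\kappa<1$ for an explicit number $\kappa$. Let $\varepsilon$ be the suitably normalized $\ell_2$-norm of the neglected singular values. Over systems of all orders and with any number of inputs, the worst normalized $\mathcal H_2$ error has order $\varepsilon^{\gamma(\kappa)}$ for $0<\kappa<1$, with an explicit exponent $\gamma(\kappa)<1$. It has order $(\log(1/\varepsilon))^{-1/2}$ for $\kappa=1$, and it does not tend to zero for any $\kappa>1$. The lower bounds hold for every QB system of the reduced order, however it is computed. For these Gramians, this answers a question of Redmann. We also trace the loss to a single coefficient. If the quadratic term in the observability equation is given a weight $\theta>0$, then an error bound linear in $\varepsilon$ holds if and only if $\theta\ge2$.

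## 1. Introduction

Model order reduction replaces a large dynamical system by a small one that is cheaper to simulate. For linear systems, balanced truncation comes with singular values that indicate, before any simulation, how many states should be kept; see, e.g., [1]. It is natural to ask whether its nonlinear extensions offer the same guidance. We study this question for quadratic-bilinear (QB) systems

$$
\Sigma:\qquad \dot x=Ax+H(x\otimes x)+\sum_{k=1}^mN_kxu_k+Bu,\qquad y=Cx,\qquad x(0)=0,
\tag{1.1}
$$

where $x(t)\in\mathbb R^n$, the matrix $A$ is Hurwitz, and $H(v\otimes w)=H(w\otimes v)$ for all $v,w$.

Benner and Goyal [5] introduced algebraic Gramians for (1.1) and a balanced truncation method based on them, without an error estimate. The associated $\mathcal H_2$-norm was defined by Benner, Goyal and Gugercin [6]. Recently, Redmann [11] bounded the output error by the $\mathcal H_2$ error times a factor that depends on the input and the time horizon. He left open whether small neglected singular values force this bound to be small [11, Section 3.6].

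More is known for other system classes. For linear and bilinear systems, the squared $\mathcal H_2$ error is a weighted trace of the neglected singular values [1, 10]. For linear stochastic systems, the classical $\mathcal H_\infty$ bound fails with the standard Gramians [4]. In discrete settings, truncation errors are bounded by discarded singular values for automata on words [3] and for tensors on a fixed dimension tree [7]. Rabusseau, Balle and Cohen [9] truncate weighted tree automata and estimate the error on trees of bounded size.

In this paper, we find the exact order of the worst $\mathcal H_2$ error for the Gramians of [5]. It is governed by the convergence condition of [5, Theorem 5.3], which can be written as $\kappa<1$. Assume positive definite Gramians and truncation at a gap, and normalize the error and the neglected singular values as in Section 4.3. If the latter have size at most $\varepsilon$, then the worst error over all orders and all numbers of inputs has the order of

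$$
\varphi_\kappa(\varepsilon)=
\begin{cases}
\varepsilon^{\gamma},&0<\kappa<1,\\
(\log_2(1/\varepsilon))^{-1/2},&\kappa=1,\\
1,&\kappa>1,
\end{cases}
\qquad
\gamma=\frac{\log(1/\rho)}{\log(2/\rho)},\quad \rho=1-\sqrt{1-\kappa}.
\tag{1.2}
$$

For example, $\kappa=3/4$ gives $\gamma=1/2$. Thus a condition devised for a fixed point iteration marks the exact threshold for $\mathcal H_2$ error bounds. No other way of choosing a QB system of the reduced order improves (1.2).

Section 2 collects the background material. In Section 3, we prove the upper bound by a trace-norm estimate for cross Gramians. In Section 4, we derive lower bounds for arbitrary reduced-order systems and establish (1.2). In Section 5, we show that the weight two is the smallest weight of the quadratic term in the observability equation that gives a linear bound. The counterexample there has three states, one input and one output. We also discuss the truncated Gramians of [5].

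## 2. Preliminaries

For matrices, $\|\cdot\|$ is the spectral norm, $\langle W,Z\rangle=\operatorname{tr}(W^TZ)$, and $\le$ is the semidefinite order.

### 2.1. Kernels, Gramians and the $\mathcal H_2$-norm

We index the Volterra kernels by trees; compare [11]. A *tree* is built in finitely many steps from leaves $(t,k)$, unary vertices $(t,k,\xi)$ and binary vertices $(t,\xi,\eta)$. Here $t\ge0$, $k\in\{1,\dots,m\}$, and $\xi,\eta$ are trees. The set $\Omega$ of trees carries counting measure in the shape and labels, and Lebesgue measure in the times. The kernel $g:\Omega\to\mathbb R^n$ of (1.1) is given by

$$
g(t,k)=e^{At}Be_k,\qquad g(t,k,\xi)=e^{At}N_kg(\xi),\qquad g(t,\xi,\eta)=e^{At}H(g(\xi)\otimes g(\eta)).
\tag{2.1}
$$

The reachability Gramian is $P=\int_\Omega gg^T$. Sorting trees by their number of vertices gives the series used in [5]. If $P$ is finite, then

$$
AP+PA^T+H(P\otimes P)H^T+\sum_kN_kPN_k^T+BB^T=0.
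\tag{2.2}
$$

Put $h=Cg$. Following [6], the $\mathcal H_2$-norm and the $\mathcal H_2$ error are

$$
\|\Sigma\|^2=\|h\|_{L_2(\Omega)}^2=\operatorname{tr}(CPC^T),\qquad
\|\Sigma-\widetilde\Sigma\|=\|h-\widetilde h\|_{L_2(\Omega)}.
$$

We write $\operatorname{opt}_r(\Sigma)$ for the infimum of $\|\Sigma-\widetilde\Sigma\|$ over all QB systems $\widetilde\Sigma$ of order $r$.

The *height* of a tree is the largest number of binary vertices on a path from the root to a leaf. Let $P_d$ be the integral of $gg^T$ over trees of height less than $d$. Then $P_0=0$, $P_d\uparrow P$, and

$$
P_{d+1}=\int_0^\infty e^{At}\Big(H(P_d\otimes P_d)H^T+\sum_kN_kP_{d+1}N_k^T+BB^T\Big)e^{A^Tt}\,dt.
\tag{2.3}
$$

For $\theta>0$, consider the equation

$$
A^TQ+QA+\theta\,\mathcal H^{(2)}(P\otimes Q)(\mathcal H^{(2)})^T+\sum_kN_k^TQN_k+C^TC=0,
\tag{2.4}
$$

where $\mathcal H^{(2)}$ is the mode-2 matricization of $H$. We only need the following identity [6, Lemma 2.3], valid for symmetric $T$:

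$$
\big\langle T,\mathcal H^{(2)}(P\otimes Q)(\mathcal H^{(2)})^T\big\rangle=\big\langle Q,H(P\otimes T)H^T\big\rangle.
\tag{2.5}
$$

The fixed point iteration for (2.4), started at zero, is increasing. If it converges, we call its limit $Q_\theta$. The observability Gramian of [5] is $Q_1$. The matrix $Q_2$ is a continuous-time analogue of the Gram matrix of contexts in [9].

### 2.2. Balanced truncation

Suppose that $P>0$ and $Q_\theta>0$, and let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $PQ_\theta$. For $1\le r<n$, the system $\widehat\Sigma_r$ keeps the first $r$ states of a balanced realization. We set

$$
\tau_r=\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2},\qquad \omega=\|Q_\theta^{1/2}AQ_\theta^{-1/2}\|.
$$

**Remark 2.1.** Any $\mathcal H_2$ bound needs a rate such as $\omega$. Indeed, replacing a linear system $(A,B,C)$ by $(\lambda A,\sqrt\lambda B,\sqrt\lambda C)$ preserves the singular values and multiplies the error by $\sqrt\lambda$.

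The eigenvalues of $A$ control $\omega$. For $A_o=Q_\theta^{1/2}AQ_\theta^{-1/2}$, we have $A_o+A_o^T\le0$, so $\|A_o+A_o^T\|_F\le2|\operatorname{tr}A|$. A complex Schur form of $A_o$ then gives

$$
\omega\le\max_i|\lambda_i(A)|+\sqrt2\,|\operatorname{tr}A|.
$$

### 2.3. The convergence condition

**Definition 2.2.** For $\kappa>0$, the class $\mathcal S_\kappa$ consists of the systems (1.1), of any dimensions, for which $P$ and $Q_1$ exist and are positive definite, and for which there are $\alpha,\beta>0$ with

$$
\|e^{At}\|\le\beta e^{-\alpha t}\ \ (t\ge0),\qquad
\mathcal D:=1-\frac{\beta^2}{2\alpha}\sum_k\|N_k\|^2>0,\qquad
\frac{\beta^4\|H\|^2\|B\|^2}{\alpha^2\mathcal D^2}\le\kappa.
$$

For nonzero $H$ and $B$, the hypotheses for $P$ in [5, Theorem 5.3] say that these inequalities hold with some $\kappa<1$.

For $\kappa\le1$, let $\rho=1-\sqrt{1-\kappa}$, so that $\rho(2-\rho)=\kappa$, and define

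$$
\pi_0=1,\qquad \pi_{d+1}=\tfrac\rho2\,\pi_d(2-\pi_d).
\tag{2.6}
$$

This sequence, estimated in Appendix A, governs both the upper and the lower bounds. The next lemma refines the scalar comparison used in [5, Theorem 5.3].

**Lemma 2.3.** *If $\Sigma\in\mathcal S_\kappa$ and $\kappa\le1$, then $\|P-P_d\|\le\pi_d\|P\|$ for all $d\ge0$.*

*Proof.* Let $c=\beta^2\|B\|^2/(2\alpha\mathcal D)>0$, $a=\kappa/(4c)$ and $p=\rho/(2a)$. Then $ap^2+c=p$. By (2.3),

$$
\|P_{d+1}\|\le a\|P_d\|^2+c.
$$

Induction gives $\|P_d\|\le p(1-\pi_d)$, and hence $\|P\|\le p$. Subtracting (2.3) from the corresponding equation for $P$ yields

$$
\|P-P_{d+1}\|\le a(\|P\|+\|P_d\|)\,\|P-P_d\|\le\tfrac\rho2(2-\pi_d)\,\|P-P_d\|.
$$

The claim follows from (2.6). ∎

## 3. An Error Bound for QB Systems

We begin with a tool for estimating nonsymmetric matrices. Write

$$
Z\prec(L,R)\qquad\text{if}\qquad\begin{bmatrix}L&Z\\Z^T&R\end{bmatrix}\ge0.
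$$

**Lemma 3.1.** *The relation $\prec$ is preserved by sums, by Kronecker products, and by applying a map $X\mapsto KXK^T$ to all three matrices. If $Z\prec(L,R)$ and $\|W\|\le1$, then $\langle W,Z\rangle\le\frac12\operatorname{tr}(L+R)$.*

*Proof.* Sums and congruences preserve semidefiniteness. The blockwise Kronecker product of two block matrices is a principal submatrix of their full Kronecker product. For the last claim, pair the block matrix with $\begin{bmatrix}I&-W\\-W^T&I\end{bmatrix}\ge0$. ∎

The following bound needs no condition on $\kappa$.

**Theorem 3.2.** *Let $\theta>0$. Assume that $P$ and $Q_\theta$ exist and are positive definite, and that $\sigma_r>\sigma_{r+1}$. Then, for every integer $d\ge0$,*

$$
\|\Sigma-\widehat\Sigma_r\|\le\Big(6\omega\sum_{j=0}^{d-1}(2/\theta)^j\Big)^{1/2}\tau_r+2\Big(\operatorname{tr}\,C(P-P_d)C^T\Big)^{1/2}.
\tag{3.1}
$$

*If $\theta\ge2$, then also*

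$$
\|\Sigma-\widehat\Sigma_r\|\le\sqrt{6\omega}\;\tau_r.
\tag{3.2}
$$

*Proof.* A diagonal scaling of the balanced realization commutes with truncation. We may therefore assume that

$$
Q_\theta=I,\qquad P=\Lambda=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),\qquad \omega=\|A\|.
$$

Let $\Pi=\operatorname{diag}(I_r,0)$, $\Lambda_1=\Pi\Lambda$, $\Lambda_2=\Lambda-\Lambda_1$ and $\widehat A=\Pi A\Pi$. Thus $\operatorname{tr}\Lambda_2=\tau_r^2$.

Since $A\Lambda+\Lambda A^T\le0$ and $A+A^T\le0$, the matrices $\Lambda$ and $I$ are the Gramians of a minimal linear system with state matrix $A$. Balanced truncation of a minimal, asymptotically stable linear system at a gap is asymptotically stable [8]. Hence the leading $r\times r$ block of $A$ is Hurwitz.

The kernel $\widehat g$ of $\widehat\Sigma_r$, padded with zeros, is given by (2.1) with $e^{At}$ replaced by $e^{\widehat At}\Pi$. Put $\widehat h=C\widehat g$.

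*Step 1: intermediate kernels.* We truncate only the top $d$ levels of each tree. Let $g_0=g$, and for $d\ge1$ let

$$
\begin{aligned}
g_d(t,k)&=e^{\widehat At}\Pi Be_k,\qquad g_d(t,k,\xi)=e^{\widehat At}\Pi N_kg_d(\xi),\\
g_d(t,\xi,\eta)&=e^{\widehat At}\Pi H(g_{d-1}(\xi)\otimes g_{d-1}(\eta)).
\end{aligned}
$$

Then $g_d=\widehat g$ on trees of height less than $d$. Put $h_d=Cg_d$ and $M_d=\int_\Omega g_dg_d^T$.

For $0\le M\le\Lambda$, consider the increasing sequence given by $Z_0=0$ and

$$
Z_{i+1}=\int_0^\infty e^{\widehat At}\Pi\Big(H(M\otimes M)H^T+\sum_kN_kZ_iN_k^T+BB^T\Big)\Pi e^{\widehat A^Tt}\,dt.
$$

By the leading block of (2.2), the right side equals $\Lambda_1$ when $M$ and $Z_i$ are replaced by $\Lambda$. Hence the sequence has a limit $\Phi(M)\le\Lambda_1$, which is monotone in $M$.

Sorting trees by the number of consecutive unary vertices at the root gives $M_d=\Phi(M_{d-1})$. Likewise, $\int_\Omega\widehat g\widehat g^T=\lim_j\Phi^j(0)$. Therefore

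$$
\int_\Omega\widehat g\widehat g^T\le\Phi^d(\Lambda)=M_d\le\Lambda,\qquad
\|\widehat h\|\le\|h_d\|\le\|h\|.
\tag{3.3}
$$

*Step 2: the cross Gramians.* Let $X_d=\int_\Omega gg_d^T$ and $Y_d=\Lambda-X_d$, so that $Y_0=0$. By (3.3), $X_d\prec(\Lambda,\Lambda)$, and thus

$$
\Lambda+X_d\prec(2\Lambda,2\Lambda).
\tag{3.4}
$$

For $d\ge1$, we have $X_d=X_d\Pi$. Integration over the time at the root gives

$$
\Big(AX_d+X_dA^T+H(X_{d-1}\otimes X_{d-1})H^T+\sum_kN_kX_dN_k^T+BB^T\Big)\Pi=0.
$$

We subtract this from (2.2) multiplied by $\Pi$. The symmetry of $H$ implies $H(X\otimes Y)H^T=H(Y\otimes X)H^T$, so we obtain

$$
\Big(AY_d+Y_dA^T+H\big((\Lambda+X_{d-1})\otimes Y_{d-1}\big)H^T+\sum_kN_kY_dN_k^T\Big)\Pi=0.
\tag{3.5}
$$

*Step 3: a trace-norm estimate.* For $T\ge0$, define the nonnegative numbers

$$
\mathsf q(T)=\operatorname{tr}H(\Lambda\otimes T)H^T,\qquad
\mathsf n(T)=\sum_k\operatorname{tr}N_kTN_k^T,\qquad
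\mathsf o(T)=\operatorname{tr}CTC^T.
$$

Since $Q_\theta=I$, equations (2.4) and (2.5) give

$$
-2\operatorname{tr}(AT)=\theta\,\mathsf q(T)+\mathsf n(T)+\mathsf o(T).
\tag{3.6}
$$

For $d\ge1$, take a compact singular value decomposition $Y_d\Pi=U\Delta V^T$ and set $W=UV^T$. If $Y_d\Pi=0$, these products are read as zero. Then $\|W\|\le1$, $W\Pi=W$ and $Y_d=U\Delta V^T+\Lambda_2$. It follows that $Y_d\prec(L_d,R_d)$, where

$$
L_d=U\Delta U^T+\Lambda_2,\qquad R_d=V\Delta V^T+\Lambda_2.
$$

Set $L_0=R_0=0$ and $T_d=\frac12(L_d+R_d)$.

We now pair (3.5) with $W$. The first two terms contribute

$$
\begin{aligned}
&\operatorname{tr}(AU\Delta U^T)+\operatorname{tr}(AV\Delta V^T)+\langle W,\Lambda_2A^T\rangle\\
&\qquad=2\operatorname{tr}(AT_d)-2\operatorname{tr}(A\Lambda_2)+\langle W,\Lambda_2A^T\rangle
\le2\operatorname{tr}(AT_d)+3\omega\tau_r^2.
\end{aligned}
$$

By Lemma 3.1 and (3.4), the remaining terms contribute at most $2\mathsf q(T_{d-1})+\mathsf n(T_d)$. When we insert (3.6), the terms $\mathsf n(T_d)$ cancel, and

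$$
\mathsf o(T_d)+\theta\,\mathsf q(T_d)\le3\omega\tau_r^2+2\,\mathsf q(T_{d-1}).
\tag{3.7}
$$

By induction, the left side is at most $3\omega\tau_r^2\sum_{j<d}(2/\theta)^j$. Using (3.3) and Lemma 3.1, we conclude that

$$
\|h-h_d\|^2\le2\langle h,h-h_d\rangle=2\operatorname{tr}(CY_dC^T)\le2\,\mathsf o(T_d)\le6\omega\tau_r^2\sum_{j<d}(2/\theta)^j.
\tag{3.8}
$$

Steps 2 and 3 also apply with both $g_d$ and $g_{d-1}$ replaced by $\widehat g$. The same matrix $T$ then appears on both sides of (3.7). For $\theta\ge2$, this gives $\mathsf o(T)\le3\omega\tau_r^2$, and (3.2) follows as in (3.8).

*Step 4: tall trees.* Let $\|\cdot\|_{\ge d}$ be the $L_2$-norm over trees of height at least $d$. The kernels $\widehat h$ and $h_d$ agree on all other trees, so (3.3) implies $\|\widehat h\|_{\ge d}\le\|h_d\|_{\ge d}$. Hence

$$
\|h-\widehat h\|_{\ge d}\le\|h\|_{\ge d}+\|h_d\|_{\ge d}\le\|h-h_d\|_{\ge d}+2\|h\|_{\ge d}.
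$$

Including the other trees gives $\|h-\widehat h\|\le\|h-h_d\|+2\|h\|_{\ge d}$. Since $\|h\|_{\ge d}^2=\operatorname{tr}C(P-P_d)C^T$, estimate (3.8) proves (3.1). ∎

## 4. Lower Bounds for Arbitrary Reduced-Order Systems

In this section, singular values and balanced truncation refer to $\theta=1$. We show that the trade-off in (3.1) is optimal.

### 4.1. A projection argument

As a function of one leaf, the kernel of a system of order $r$ lies in a space of dimension at most $r$. We turn this observation into a lower bound.

Let $\mathcal L=L_2([0,\infty)\times\{1,\dots,m\})$. For a unit vector $v\in\mathcal L$, define $g^v$ as in (2.1), except that each component of the leaf function $e^{At}Be_k$ is projected onto $v^\perp$. Put $P^v=\int_\Omega g^v(g^v)^T$.

**Lemma 4.1.** *Assume that $P$ exists. Then $P^v\le P$. For every subspace $\mathcal V\subset\mathcal L$ of dimension $r+1$,*

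$$
\operatorname{opt}_r(\Sigma)^2\ge\inf_{v\in\mathcal V,\ \|v\|=1}\operatorname{tr}C(P-P^v)C^T.
$$

*Proof.* Let $\mathcal R_v$ be the orthogonal projection on $L_2(\Omega)$ that projects onto $v^\perp$ in every leaf variable. The kernel is multilinear in its leaf functions, so $g^v=\mathcal R_vg$ componentwise. This gives $P^v\le P$.

Let $\widetilde\Sigma$ have order $r$. We may assume $\widetilde h\in L_2(\Omega)$, since otherwise the error is infinite. The square-integrable functions of the form $w^Te^{\widetilde At}\widetilde Be_k$ form a subspace $\mathcal U\subset\mathcal L$ of dimension at most $r$. As a function of any one leaf, each component of $\widetilde h$ lies in $\mathcal U$ for almost all values of the other variables.

Choose a unit vector $v\in\mathcal V$ orthogonal to $\mathcal U$. Then $\mathcal R_v\widetilde h=\widetilde h$, and

$$
\|h-\widetilde h\|^2\ge\|(I-\mathcal R_v)h\|^2=\operatorname{tr}C(P-P^v)C^T.\qquad∎
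$$

### 4.2. Rings and chains

For $n\ge2$ and positive numbers $a,c_1,\dots,c_n$, consider

$$
\dot x_j=-\tfrac12x_j+\sqrt a\,x_{j+1}^2+\sqrt{c_j}\,u_j\quad(1\le j\le n),\qquad y=x_1.
\tag{4.1}
$$

We call (4.1) a *ring* if $x_{n+1}=x_1$ and a *chain* if $x_{n+1}=0$. The same convention applies to the other quantities with index $n+1$.

In Definition 2.2, we can take $\alpha=\frac12$ and $\beta=\mathcal D=1$. The last quotient there then equals $4a\max_jc_j$. Also, $\omega=\frac12$. All iterates for the Gramians are diagonal. If they converge, then $P=\operatorname{diag}(p_j)$ and $Q_1=\operatorname{diag}(q_j)$, where

$$
p_j=ap_{j+1}^2+c_j\quad(j\le n),\qquad q_{j+1}=ap_{j+1}q_j\quad(j<n).
\tag{4.2}
$$

Moreover, $q_1=1+ap_1q_n$ for a ring, and $q_1=1$ for a chain.

**Lemma 4.2.** *Suppose that $P$ exists for (4.1). Then there are an index $k\le n$ and numbers $\delta_j\in[0,p_j]$, $j\le k$, such that*

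$$
\operatorname{opt}_{n-1}(\Sigma)^2\ge\delta_1,\qquad \delta_k\ge c_k,\qquad
\delta_j=a\delta_{j+1}(2p_{j+1}-\delta_{j+1})\quad(j<k).
$$

*Proof.* Apply Lemma 4.1 to the $n$-dimensional space of functions $v(t,j)=e^{-t/2}v_j$. For a unit vector $v$, the point $z=(v_1^2,\dots,v_n^2)$ lies in the standard simplex. The diagonal of $P^v$ is the limit of the iteration

$$
X_j^{(0)}=0,\qquad X_j^{(d+1)}=a\big(X_{j+1}^{(d)}\big)^2+c_j(1-z_j).
$$

By induction, every iterate is a nonnegative convex function of $z$. Hence $P^v_{11}$ is convex in $z$ and attains its maximum at a vertex $z=e_k$. For this vertex, put $\delta_j=p_j-P^v_{jj}$. Subtracting the limiting equations from (4.2) gives the claim. ∎

**Proposition 4.3.** *Let $0<\kappa\le1$ and $n\ge2$. The ring with $a=\rho/2$ and $c_j=1-a$ belongs to $\mathcal S_\kappa$ and satisfies*

$$
P=I,\qquad \sigma_j^2=\frac{a^{j-1}}{1-a^n},\qquad \operatorname{opt}_{n-1}(\Sigma)^2\ge\pi_n.
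$$

*Proof.* We have $4a(1-a)=\kappa$. Equation (2.3) gives $P_d=(1-\pi_d)I$, which tends to $I$ by Lemma A.1. The iteration for $Q_1$ contracts with factor $a$, and (4.2) yields the singular values.

In Lemma 4.2, $\delta_k\ge1-a\ge a=\pi_1$. The map $\delta\mapsto a\delta(2-\delta)$ is increasing on $[0,1]$ and generates the decreasing sequence (2.6). Hence $\delta_1\ge\pi_k\ge\pi_n$. ∎

**Proposition 4.4.** *Let $\kappa>1$ and $L=\lceil3/(\kappa-1)\rceil$. For every $n\ge\max\{2,L\}$, there is a chain in $\mathcal S_\kappa$ with distinct singular values and*

$$
\|P\|=1,\qquad \sigma_n^2\le(3/4)^{n-1},\qquad \operatorname{opt}_{n-1}(\Sigma)\ge2^{-L-1}.
$$

*Proof.* Take $a=\frac34$, and define

$$
p_{n+1}=0,\qquad p_j=\min\{1,\ ap_{j+1}^2+\kappa/3\},\qquad c_j=p_j-ap_{j+1}^2.
$$

Then $\frac14\le c_j\le\kappa/3$ and $\frac13\le p_j\le1$ for $j\le n$. For a chain, both Gramian iterations terminate. By (4.2), the Gramians are positive definite, $P=\operatorname{diag}(p_j)$, and the system belongs to $\mathcal S_\kappa$.

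For every real $p$, we have $ap^2+\kappa/3-p\ge(\kappa-1)/3$. Hence $p_j$ is nonincreasing in $j$, and $p_j=1$ for $j\le n+1-L$. The numbers $\sigma_j^2=p_jq_j\le a^{j-1}$ are strictly decreasing.

Now apply Lemma 4.2, where $\delta_k\ge\frac14$. Every step satisfies

$$
\delta_j\ge ap_{j+1}\delta_{j+1}\ge\delta_{j+1}/4.
$$

In all but at most $L$ steps, $p_{j+1}=1$, and then

$$
\delta_j=\tfrac34\delta_{j+1}(2-\delta_{j+1})\ge\min\{\delta_{j+1},\tfrac23\}.
$$

Therefore $\delta_1\ge4^{-L-1}$. ∎

### 4.3. The worst-case error

We measure errors relative to

$$
\mu=\|C\|_F\|P\|^{1/2}\ge\|\Sigma\|.
$$

In Propositions 4.3 and 4.4, $\mu=\|\Sigma\|=1$. Call a pair $(\Sigma,r)$ *admissible* for $(\kappa,\varepsilon)$ if

$$
\Sigma\in\mathcal S_\kappa,\qquad \sigma_r>\sigma_{r+1},\qquad \sqrt\omega\,\tau_r\le\varepsilon\mu.
$$

Taking suprema over all admissible pairs, define

$$
E^{\rm BT}_\kappa(\varepsilon)=\sup\frac{\|\Sigma-\widehat\Sigma_r\|}{\mu},\qquad
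E^{\rm opt}_\kappa(\varepsilon)=\sup\frac{\operatorname{opt}_r(\Sigma)}{\mu}.
$$

We can now state the main result.

**Theorem 4.5.** *For every $\kappa>0$, there is $b_\kappa>0$ such that, with $\varphi_\kappa$ as in (1.2),*

$$
b_\kappa\,\varphi_\kappa(\varepsilon)\le E^{\rm opt}_\kappa(\varepsilon)\le E^{\rm BT}_\kappa(\varepsilon)\le6\,\varphi_\kappa(\varepsilon)
\qquad\text{for all }0<\varepsilon\le\tfrac12.
$$

*Proof.* The middle inequality holds by definition. For $\kappa\le1$, Theorem 3.2 and Lemma 2.3 give

$$
E^{\rm BT}_\kappa(\varepsilon)\le\sqrt{6\cdot2^d}\;\varepsilon+2\sqrt{\pi_d}\qquad\text{for all }d\ge0.
\tag{4.3}
$$

Let $a=\rho/2$, and let $n\ge2$ be the integer with $a^{n-1}\le\varepsilon^2<a^{n-2}$. The ring of Proposition 4.3 has $\omega\sigma_n^2\le a^{n-1}$, so it is admissible with $r=n-1$. Thus

$$
E^{\rm opt}_\kappa(\varepsilon)^2\ge\pi_n.
\tag{4.4}
$$

We estimate both bounds with Lemma A.1.

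*The case $\kappa<1$.* Here $a^\gamma=\rho$ and $a^{\gamma-1}=2$. For $d=n-1$,

$$
\pi_d\le\rho^{n-1}\le\varepsilon^{2\gamma},\qquad
2^d=2(a^{n-2})^{\gamma-1}\le2\varepsilon^{2\gamma-2}.
$$

The right side of (4.3) is therefore at most $(\sqrt{12}+2)\varepsilon^\gamma\le6\varepsilon^\gamma$. In (4.4), we have

$$
\pi_n\ge\tfrac12(1-\rho)\rho^n\ge\tfrac12(1-\rho)\rho^2\varepsilon^{2\gamma}.
$$

*The case $\kappa=1$.* Let $\ell=\log_2(1/\varepsilon)\ge1$ and $d=\lfloor\ell\rfloor$. Then $2^d\varepsilon^2\le\varepsilon\le1/\ell$ and $\pi_d\le2/\ell$. The right side of (4.3) is at most $(\sqrt6+2\sqrt2)\ell^{-1/2}\le6\ell^{-1/2}$. Since $n<2+2\ell$, we also have $\pi_n\ge1/(n+1)\ge1/(5\ell)$.

*The case $\kappa>1$.* Taking $d=0$ in (3.1) gives $E^{\rm BT}_\kappa(\varepsilon)\le2$. Proposition 4.4, with $n$ sufficiently large, gives $E^{\rm opt}_\kappa(\varepsilon)\ge2^{-L-1}$. ∎

The singular values can also select the wrong state for removal, however small $\kappa$ is.

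**Corollary 4.6.** *For $0<\kappa<1$ and $n\ge2$, there is a system in $\mathcal S_\kappa$ of order $n+1$, with $\sigma_n>\sigma_{n+1}$, such that*

$$
\|\Sigma-\widehat\Sigma_n\|^2\ge\tfrac12(1-\rho)\rho^n,\qquad
\operatorname{opt}_n(\Sigma)^2\le3(\rho/2)^{n-1}.
$$

*Thus, for fixed $\kappa$, balanced truncation can lose a factor of order $2^{n/2}$ against the best model of the same order.*

*Proof.* Add to the ring of Proposition 4.3 an uncoupled state with its own input and output:

$$
\dot x_0=-\tfrac12x_0+\sqrt{1-a}\,u_0,\qquad y_0=\chi x_0,\qquad \chi^2(1-a)=3a^{n-1}.
$$

The norms of $H$ and $B$ do not change. The new squared singular value is $3a^{n-1}$, which exceeds the smallest one of the ring. Balanced truncation therefore removes $x_n$, and its squared error is at least $\pi_n\ge\frac12(1-\rho)\rho^n$. Removing $x_0$ instead gives the squared error $3a^{n-1}$. ∎

**Remark 4.7.** For the ring, $h^2$ is the probability density of a branching process whose individuals have types $1,\dots,n$. Removing $x_j$ loses every tree that contains type $j$ anywhere. In contrast, $\sigma_j^2$ is the expected number of individuals of type $j$ on one random path from the root. Each binary vertex thus discounts its descendants by a factor of two.

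## 5. Weighted and Truncated Gramians

### 5.1. The weight of the quadratic term

By (3.2), the weight $\theta=2$ removes the loss in Theorem 4.5 whenever $Q_2$ exists and is positive definite. This is the case on all of $\mathcal S_\kappa$ for $\kappa<1$.

**Proposition 5.1.** *If $\Sigma\in\mathcal S_\kappa$ and $\kappa<1$, then $Q_2$ exists and is positive definite.*

*Proof.* Define

$$
\mathcal J(Z)=\int_0^\infty e^{At}Ze^{A^Tt}\,dt,\qquad
\Psi(Z)=2H(P\otimes Z)H^T+\sum_kN_kZN_k^T.
$$

The bound on $\|P\|$ in the proof of Lemma 2.3 shows that $\mathcal J\Psi$ has operator norm at most $1-\mathcal D+\mathcal D\rho<1$. By (2.5), the iteration for $Q_2$ is affine with linear part $(\Psi\mathcal J)^*$. This operator has the same spectral radius as $\mathcal J\Psi$, so the iteration converges. Comparing iterates gives $Q_2\ge Q_1>0$. ∎

Next, we show that no smaller weight gives an error bound for all systems with positive definite Gramians. Neither a large order nor many inputs are needed for this.

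**Theorem 5.2.** *Let $0<\eta<1$. There is a family $\Sigma_\delta$, $0<\delta\le\eta/14$, of single-input single-output QB systems of order three, with a fixed Hurwitz matrix $A$ and uniformly bounded coefficients, such that*

$$
\|\Sigma_\delta\|\ge1,\qquad \operatorname{opt}_2(\Sigma_\delta)^2\ge(1-\eta)\|\Sigma_\delta\|^2.
$$

*For every fixed $\theta\in(0,2)$, the Gramians $P$ and $Q_\theta$ exist and are positive definite. As $\delta\to0$, the rate $\omega$ stays bounded, $\sigma_2$ stays bounded away from zero, and $\sigma_3\to0$.*

*Proof.* Let $\nu=\eta/12$ and $\phi_j(t)=\sqrt{2\lambda_j}\,e^{-\lambda_jt}$ for $j=1,2,3$. Choose the rates $\lambda_j>0$ so far apart that the Gram matrix

$$
G_{ij}=\langle\phi_i,\phi_j\rangle=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}
$$

has off-diagonal entries at most $\nu$. Then $G\ge(1-2\nu)I\ge\frac12I$. Consider

$$
\begin{aligned}
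\dot x_1&=-\lambda_1x_1+\sqrt{2\lambda_1}\,\big(\sqrt{2(1-\delta^2)}\,x_1x_2+\delta u\big),\\
\dot x_2&=-\lambda_2x_2+\sqrt{2\lambda_2}\,\big(\sqrt\delta\,x_3^2+\sqrt{1-\delta}\,u\big),\\
\dot x_3&=-\lambda_3x_3+\sqrt{2\lambda_3}\,u,\qquad\qquad y=x_1.
\end{aligned}
$$

*The matrices $P$ and $P^v$.* Let $v$ be a unit vector in $\operatorname{span}\{\phi_1,\phi_2,\phi_3\}$. We also allow $v=0$, with $P^0=P$. Put $w_j=\langle\phi_j,v\rangle$. The projected functions $\phi_j-w_jv$ have the Gram matrix $F=G-ww^T$. By (2.1), the entries of $X=P^v$ satisfy

$$
\begin{aligned}
X_{33}&=F_{33},\qquad X_{13}=\delta F_{13},\qquad X_{23}=\sqrt{1-\delta}\,F_{23},\\
X_{22}&=\delta X_{33}^2+(1-\delta)F_{22},\\
X_{12}&=G_{12}\sqrt{2\delta(1-\delta^2)}\,X_{13}X_{23}+\delta\sqrt{1-\delta}\,F_{12},\\
X_{11}&=(1-\delta^2)(X_{11}X_{22}+X_{12}^2)+\delta^2F_{11}.
\end{aligned}
$$

These equations are triangular and $X_{22}\le1$, so the iteration over the height converges. Since $F_{ij}^2\le F_{ii}F_{jj}$ and $F_{jj}\le1$, we have $X_{12}^2\le\delta^2(4\delta+2F_{11})$. Hence

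$$
X_{11}\le\frac{\delta^2(4\delta+3F_{11})}{1-(1-\delta^2)X_{22}}.
\tag{5.1}
$$

For $v=0$, we obtain $P_{22}=P_{33}=1$ and $1\le P_{11}\le5$.

*The lower bound.* Let $\|v\|=1$ and $z=w_2^2+w_3^2$. Since $v$ lies in the span of the $\phi_j$, we have $\|w\|^2\ge\lambda_{\min}(G)\ge1-2\nu$. Therefore

$$
F_{11}=1-w_1^2\le z+2\nu,\qquad
1-X_{22}\ge\delta w_3^2+(1-\delta)w_2^2\ge\delta z.
$$

The denominator in (5.1) is thus at least $\max\{\delta^2,\delta z\}$. This gives

$$
X_{11}\le4\delta+6\nu+3\delta\le\eta.
$$

Lemma 4.1 yields $\operatorname{opt}_2(\Sigma_\delta)^2\ge P_{11}-\eta\ge(1-\eta)\|\Sigma_\delta\|^2$.

*The singular values.* With $s_j=2\lambda_j(Q_\theta)_{jj}$, the diagonal of (2.4) reads

$$
s_1=1+\tfrac\theta2(1-\delta^2)s_1,\qquad
s_2=\tfrac\theta2(1-\delta^2)P_{11}s_1,\qquad
s_3=\theta\delta s_2.
$$

For $\theta<2$, the increasing iteration for $Q_\theta$ has bounded diagonal and therefore converges. Moreover, $s_1$ and $s_2$ stay between two positive constants, while $s_3>0$ and $s_3=O(\delta)$.

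A solution of $AZ+ZA^T+M=0$ with $M\ge0$ is the entrywise product of $G$ with a positive semidefinite matrix. By the Schur product theorem, it satisfies $Z\ge\frac12\operatorname{diag}(Z_{jj})$. Since $A=A^T$, this applies to both Gramians. Consequently,

$$
\tfrac12I\le P\le7I,\qquad Q_\theta\ge\operatorname{diag}\big(s_j/(4\lambda_j)\big)>0.
$$

Hence $\sigma_2$ is bounded away from zero, and $\sigma_3^2\le7(Q_\theta)_{33}=O(\delta)$. The rate $\omega$ is bounded by Remark 2.1. ∎

Theorems 3.2 and 5.2 together give the exact threshold.

**Corollary 5.3.** *Let $\theta>0$. There is a constant $K$ such that*

$$
\|\Sigma-\widehat\Sigma_r\|\le K\sqrt\omega\,\tau_r
$$

*for all QB systems with positive definite $P$ and $Q_\theta$ and all $r$ with $\sigma_r>\sigma_{r+1}$, if and only if $\theta\ge2$. In that case, $K=\sqrt6$ suffices.*

### 5.2. Truncated Gramians

The truncated Gramians of [5, Corollary 3.4] satisfy $P_{\mathcal T}\le P$ and $Q_{\mathcal T}\le Q_1$. Their singular values are therefore no larger than those studied in Section 4, and the examples there apply to them as well.

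The upper bound for $\kappa\le1$ does not carry over. For the ring of Proposition 4.3 with $n=3$,

$$
Q_{\mathcal T}=\operatorname{diag}\big(1,\ a(1-a),\ 0\big),\qquad
\operatorname{opt}_2(\Sigma)^2\ge\pi_3>0.
$$

The third singular value of the truncated Gramians is zero, although no model of order two has zero $\mathcal H_2$ error. The classes $\mathcal S_\kappa$ increase with $\kappa$, so this occurs in every one of them.

## 6. Conclusions

We have determined, up to constants depending on $\kappa$, the worst $\mathcal H_2$ error of balanced truncation at a gap for QB systems with positive definite Gramians. In terms of the normalized neglected singular values, it follows a fractional power for $\kappa<1$, decays logarithmically for $\kappa=1$, and does not decay for $\kappa>1$. The best QB model of the same order has the same worst-case behavior. Doubling the quadratic term in the observability equation gives a linear bound in the new singular values, and no smaller weight does.

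Our lower bounds concern the $\mathcal H_2$ error, and hence output estimates proportional to it. They do not assert a large output error for a particular input. Also, the extremal systems in Theorem 4.5 have as many inputs as states. The sharp exponent for a fixed number of inputs remains open.

## References

[1] A. C. Antoulas, *Approximation of Large-Scale Dynamical Systems*, SIAM, 2005.

[2] K. B. Athreya and P. E. Ney, *Branching Processes*, Springer, 1972.

[3] B. Balle, P. Panangaden, and D. Precup, *Singular value automata and approximate minimization*, arXiv:1711.05994.

[4] P. Benner, T. Damm, and Y. R. Rodriguez Cruz, *Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems*, IEEE Trans. Automat. Control, 62 (2017).

[5] P. Benner and P. Goyal, *Balanced truncation model order reduction for quadratic-bilinear control systems*, arXiv:1705.00160, 2017. Journal version: Adv. Comput. Math., 50 (2024), article 88. Theorem numbers refer to the 2017 version.

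[6] P. Benner, P. Goyal, and S. Gugercin, *$\mathcal H_2$-quasi-optimal model order reduction for quadratic-bilinear control systems*, arXiv:1610.03279.

[7] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2029–2054.

[8] L. Pernebo and L. M. Silverman, *Model reduction via balanced state space representations*, IEEE Trans. Automat. Control, 27 (1982), pp. 382–387.

[9] G. Rabusseau, B. Balle, and S. B. Cohen, *Low-rank approximation of weighted tree automata*, arXiv:1511.01442.

[10] M. Redmann, *Bilinear systems – A new link to $\mathcal H_2$-norms, relations to stochastic systems and further properties*, arXiv:1910.14427.

[11] M. Redmann, *Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction*, arXiv:2607.07841, 2026.

## Appendix A. A Scalar Recurrence

The number $\pi_d$ in (2.6) is the probability that a binary Galton–Watson process with mean offspring $\rho$ survives for $d$ generations. Its decay is classical [2]. We include the explicit estimates used above.

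**Lemma A.1.** *For $0<\rho\le1$, the sequence (2.6) decreases to zero. Moreover,*

$$
\tfrac12(1-\rho)\rho^d\le\pi_d\le\rho^d\quad\text{if }\rho<1,\qquad
\frac1{d+1}\le\pi_d\le\frac2{d+2}\quad\text{if }\rho=1.
$$

*Proof.* By induction, $0<\pi_{d+1}\le\pi_d\le1$. Taking reciprocals in (2.6) gives

$$
\frac{\rho^{d+1}}{\pi_{d+1}}=\frac{\rho^d}{\pi_d}+\frac{\rho^d}{2-\pi_d}.
$$

Since $1\le2-\pi_d\le2$, summation yields

$$
1+\frac12\sum_{i=0}^{d-1}\rho^i\le\frac{\rho^d}{\pi_d}\le1+\sum_{i=0}^{d-1}\rho^i.
$$

All claims follow. ∎
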